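# How much independence does LiNGAM need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear acyclic causal model is determined by its distribution when the disturbances are non-gaussian and mutually independent (Shimizu et al. 2005). We find exactly how far mutual independence can be relaxed to independence of every $k$ disturbances. For $n$ variables with non-gaussian disturbances of finite non-zero variances, the model is always identifiable if and only if $k=n$, or $k\ge4$ and $k>n/2$. No genericity condition is needed. For $k\le n/2$, almost every covariance matrix belongs to a distribution generated by two fully connected models with all arrows opposite. If no variable has more than $d\ge2$ children, then $k=d+1$ suffices for every $n$, while $k=d$ fails for large $n$. The main tool is an extension of the uniqueness theorem of independent component analysis to $k$-wise independent components.

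## 1 INTRODUCTION

Shimizu, Hyvärinen, Kano and Hoyer (2005) showed that observational data determine a linear, non-gaussian, acyclic model (LiNGAM) completely. Their argument rests on the uniqueness theorem of independent component analysis (ICA) (Comon 1994). Its strength is that it has no exceptional cases: any coefficients and any non-gaussian disturbance distributions will do.

The price is that all the disturbances must be mutually independent, which is hard to verify. Shimizu et al. proposed checking that the estimated connection matrix is triangular and that the estimated components show no nonlinear correlations. They expected only contrived data to pass both checks with a wrong model. Nonlinear correlations, however, are usually computed from a few components at a time. So how many disturbances at a time must be independent for the model to be unique?

In this paper, we show that for six or more variables the answer is *more than half of them*. This is both an improvement of the LiNGAM theorem and a limit to further improvement: with any smaller number, every arrow of a network can be reversed. We also give the exact answer for fewer variables and for large sparse networks. All results concern distributions with finite variances, and we make no claims about sample size.

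Section 2 defines the model, states the threshold and compares it with earlier work. Sections 3 and 4 treat the two sides of the threshold, and section 5 treats sparse networks. Section 6 returns to model checking, and section 7 concludes. The longer proofs are in the appendices.

## 2 LINEAR CAUSAL NETWORKS WITH LIMITED INDEPENDENCE

Consider centered variables $x_1,\dots,x_n$, $n\ge2$, generated as follows:

1. The variables satisfy $x=Bx+e$, where $B$ becomes strictly lower triangular when the variables are listed in some *causal order*. If $b_{ij}\ne0$, there is an edge $j\to i$ and $x_i$ is a *child* of $x_j$.

2. The disturbances $e_i$ are non-gaussian and uncorrelated, with finite non-zero variances.

3. The disturbances are *$k$-wise independent*: every set of at most $k$ of them is mutually independent.

We call this a *$k$-wise LiNGAM*. The original model has $k=n$. Our positive results do not require continuous disturbances, and all our counterexamples have smooth positive densities.

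A small example shows what can go wrong. Let $y$ be uniform on the nine points of $\{-1,0,1\}^3$ whose coordinate sum is divisible by 3. Its coordinates are pairwise independent. Each of the nine points either has sum zero or equals $\pm\mathbf 1$, where $\mathbf 1$ is the all-ones vector. The distribution of $y$ is therefore invariant under the reflection

$$H_n=I-\tfrac2n\mathbf 1\mathbf 1^T \qquad (1)$$

with $n=3$. Add independent isotropic gaussian noise to $y$ and call the result $e$. Then $e$ and $e'=H_3e$ have the same distribution. Their components are pairwise independent, and they are non-gaussian because their fourth cumulants are negative. Substitution shows that the two systems

$$
\begin{aligned}
x_1&=e_1, &\qquad x_3&=3e'_3,\\
x_2&=2x_1+e_2, & x_2&=-\tfrac23x_3-e'_2,\\
x_3&=2x_1-2x_2+e_3, & x_1&=\tfrac23x_2+\tfrac29x_3+\tfrac13e'_1
\end{aligned}\qquad (2)
$$

define the same vector $x$. An intervention on $x_1$ moves both other variables in the left model and neither in the right one.

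Our main result says exactly when such examples exist. Define

$$k^*(n)=\min\{\,n,\ \max(4,\lfloor n/2\rfloor+1)\,\}.$$

| $n$ | 2 | 3 | 4 | 5 | 6 or more |
|---|---|---|---|---|---|
| $k^*(n)$ | 2 | 3 | 4 | 4 | $\lfloor n/2\rfloor+1$ |

**Theorem 1** *If $k\ge k^*(n)$, any two $k$-wise LiNGAMs on $n$ variables with the same distribution have the same matrix $B$. If $1\le k<k^*(n)$, there are two $k$-wise LiNGAMs with the same smooth positive density, different matrices $B$, and opposite causal orders.*

Earlier relaxations of independence require more than non-gaussianity. Mesters and Zwiernik (2024) identify a linear mixture from one diagonal cumulant tensor of order at least three, provided that at most one diagonal entry is zero. This covers $k$-wise independent disturbances whose cumulants of some common order between 3 and $k$ are non-zero. But a non-gaussian variable can have all these cumulants equal to zero, and above order $k$ the tensors need not be diagonal.

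Ribot, Seigal and Zwiernik (2025) prove identifiability for *generic* pairwise mean independent sources. Mesters et al. (2026) prove generic identifiability of acyclic models under one-sided mean independence. Both papers note that non-gaussianity is not enough in their settings, as elliptical distributions show. In those examples the dependence is already visible in pairs. Theorem 1 instead determines when the original guarantee, valid for every non-gaussian distribution, survives.

## 3 IDENTIFICATION ABOVE THE THRESHOLD

Divide each row of $I-B$ by the standard deviation of its disturbance, and call the result $W$. Then $s=Wx$ has identity covariance. If a second model for $x$ gives $s'=W'x$, we have

$$\operatorname{cov}(x)^{-1}=W^TW=W'^TW',\qquad s'=Qs,\qquad Q=W'W^{-1}, \qquad (3)$$

and $Q$ is orthogonal. We thus need to know which rotations can preserve limited independence.

**Theorem 2** *Let $s\in\mathbb R^n$ have zero mean and identity covariance, and let $Q$ be orthogonal. Suppose that the components of $s$ are $k$-wise independent and those of $Qs$ are $l$-wise independent, where either*

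$$k,l\ge4\ \text{ and }\ k+l>n,$$

*or $k=l=n$. Then every non-gaussian component of $s$ is, up to sign, a component of $Qs$. In particular, if at most one component of $s$ is gaussian, $Q$ is a signed permutation matrix.*

The case $k=n$ is known, even with $l=2$. It is the theorem of Comon (1994), which follows from the Darmois–Skitovich theorem. The new case is the one in which neither vector has mutually independent components.

The proof, in Appendix A, has the following plan. For each order $N$, the independence assumptions impose linear equations on the $2n$ marginal cumulants of that order. After components shared by the two vectors are removed, an interpolation argument shows that these equations have full rank for $N=3$ and $N=4$. Their coefficients depend exponentially on $N$, so full rank carries over to all large odd and even $N$. Only finitely many cumulants can then be non-zero, which forces the remaining components to be gaussian.

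The first half of Theorem 1 follows. For $k\ge k^*(n)$, Theorem 2 with $l=k$ shows that $W'$ arises from $W$ by permuting rows and changing their signs. For an acyclic model, every non-trivial row permutation of $W$ puts a zero on the diagonal (Shimizu et al. 2005, Lemma 1). Both $W$ and $W'$ have positive diagonals, so $W'=W$ and the two matrices $B$ agree.

## 4 REVERSIBLE MODELS BELOW THE THRESHOLD

Call a vector *$k$-sparse* if it has at most $k$ non-zero entries. The $k$-wise independence of $s$ constrains its characteristic function only at $k$-sparse arguments $u$. The $l$-wise independence of $Qs$ constrains it only where $Qu$ is $l$-sparse. When these two sets meet only at the origin, both constraints can be satisfied at once.

**Theorem 3** *Let $k,l\ge1$ and let $Q$ be orthogonal. Suppose that there is no non-zero $k$-sparse $u$ for which $Qu$ is $l$-sparse. Then there is a random vector $s$ with zero mean, identity covariance and a smooth positive density, such that $s$ has $k$-wise independent components, $Qs$ has $l$-wise independent components, and all $2n$ components have the same non-gaussian distribution.*

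The difficulty is to meet the constraints exactly while keeping the density positive in the tails. This is done in Appendix B. We next show that acyclicity does not exclude the required rotations.

**Corollary 1** *Let $k,l\ge1$ and $k+l\le n$. For almost every positive definite matrix, there is a smooth positive density with that covariance which is generated both by a $k$-wise LiNGAM with all edges $j\to i$, $j<i$, and by an $l$-wise LiNGAM with all these edges reversed.*

Proof: Write the inverse covariance as $\Theta=W^TW=W'^TW'$, with $W$ lower triangular, $W'$ upper triangular, and both diagonals positive. These Cholesky factors are analytic functions on the connected set of positive definite matrices. None of their triangular entries vanishes identically, so all are non-zero for almost every $\Theta$.

We claim the same for the minors of $Q=W'W^{-1}$. Any given minor is non-zero at some signed permutation matrix in $SO(n)$. Since $SO(n)$ is a connected analytic manifold, it contains a matrix $Q_0$ with all minors non-zero. Gaussian elimination gives $Q_0=UL$, with $U$ upper and $L$ lower triangular. By changing signs of rows and columns of $Q_0$, we can make both diagonals positive. The choice $W=L^{-1}$, $W'=U$ then realizes $Q=Q_0$, which proves the claim.

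If $u$ is $k$-sparse and $Qu$ is $l$-sparse, then $Qu$ has at least $n-l\ge k$ zero entries. Since all $k\times k$ minors of $Q$ are non-zero, $u=0$. Take $s$ from Theorem 3 and set $x=W^{-1}s=W'^{-1}Qs$. ∎

With $k=l=\lfloor n/2\rfloor$, this proves the second half of Theorem 1 for $n=2$ and for all $n\ge6$. The case $n=3$ is example (2).

For $n=4$, let $y$ be uniform on the eight points of $\{-1,1\}^4$ whose coordinates have product 1. This is the familiar parity example of 3-wise independence. Again, each point has sum zero or equals $\pm\mathbf 1$. After adding isotropic gaussian noise, we obtain a vector $e$ with 3-wise independent non-gaussian components and the same distribution as $H_4e$.

Elimination with pivoting gives $PH_4=UL$ for a permutation matrix $P$. The vector $x=Le$ satisfies both $L^{-1}x=e$ and $Ux=PH_4e$. After rescaling the rows, these are 3-wise LiNGAMs with opposite causal orders. Their matrices $B$ differ, since otherwise $U$, $L$ and hence $PH_4$ would be diagonal. For $n=5$, append an isolated independent variable distributed as $e_1$. This completes the proof of Theorem 1.

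## 5 SPARSE NETWORKS

The networks of Corollary 1 are fully connected. Sparse networks need much less independence, and the relevant quantity is the number of children.

**Theorem 4** *Let $d\ge1$.*

*(a) Suppose that $x$ follows a $(d+1)$-wise LiNGAM in which no variable has more than $d$ children. Then every 3-wise LiNGAM for $x$, sparse or not, has the same matrix $B$.*

*(b) If $n>2d(d+2)$, there are two $d$-wise LiNGAMs with the same smooth positive density such that the first has exactly the edges $j\to i$ with $0<i-j\le d$, and the second has exactly the reversed edges.*

For $d\ge2$ and $n>2d(d+2)$, the threshold for networks with at most $d$ children per variable is therefore exactly $d+1$. The proof is in Appendix C.

## 6 TESTING THE ASSUMPTIONS

Suppose that a fitted model is checked for triangularity, for non-gaussianity, and for independence of every $k$ estimated disturbances. If $k\ge k^*(n)$, at most one model satisfies these conditions in the population. If $k<k^*(n)$, two models with opposite causal orders can both satisfy them exactly. Neither more data nor a richer family of nonlinear correlations among $k$ components will then reveal a violation.

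For $k\ge2$, a consistent test of mutual independence would eventually reject both models in our examples. Indeed, if either had mutually independent disturbances, Comon's theorem would make the two equal. Pairwise checks therefore suffice to select the model when an ordinary LiNGAM is known to exist, but not otherwise.

The threshold is a worst-case statement. The examples with three and four variables can have sharply multimodal disturbances, but those of Theorem 3 are close to gaussian. Some closeness is unavoidable for larger $k$. Any standardized disturbance not shared, up to sign, by two $k$-wise models has zero cumulants of orders $3,\dots,k$ (see Appendix A).

## 7 CONCLUSIONS AND FUTURE WORK

With finite variances and at least six variables, non-gaussianity guarantees identification of a linear acyclic model exactly when the order of independence exceeds half the number of variables. For large networks with at most $d\ge2$ children per variable, the required order is $d+1$.

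We have not determined whether pairwise independence suffices when $d=1$. It also remains to find efficient estimation methods, with finite-sample guarantees, for the whole class covered by Theorem 1.

## A PROOF OF THEOREM 2

Write $s'=Qs$. If $Q_{ji}=\pm1$, then $s'_j=\pm s_i$ and the rest of row $j$ and column $i$ is zero. Delete all such pairs of components. If none remain, we are done. If $m$ remain, replace $n,k,l$ by $m,\min(k,m),\min(l,m)$. The hypotheses still hold, with the second alternative applying when $m\le4$.

We may thus assume that **all $|Q_{ji}|<1$**, and we must show that every $s_i$ is gaussian. The last assertion of the theorem then follows because $m=1$ is impossible.

### A.1 All moments are finite

We use a tail recursion of a kind familiar from characterizations of the normal law (cf. Lancaster 1960). Let $\mu(u)$ be the second largest absolute value of a coordinate of $u$. Since $Q$ maps no coordinate axis to a coordinate axis, the continuous function $\max(\mu(u),\mu(Qu))$ is positive on the unit sphere. It is therefore at least $1/C$ there, for some $C>1$.

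Hence $\|s\|>Cr$ implies that two components of $s$, or two components of $s'$, exceed $r$ in absolute value. With $\tau(r)=P(\|s\|>r)$, pairwise independence gives

$$\tau(Cr)\le n^2\tau(r)^2 .$$

Choose $r_0>0$ with $n^2\tau(r_0)\le1/2$. Then $n^2\tau(C^jr_0)\le2^{-2^j}$ for all $j\ge0$, so all moments of $s$ are finite.

### A.2 Two lemmas on polynomials

For $c,c'\in\mathbb R^n$, define

$$F_N(u)=\sum_ic_iu_i^N-\sum_jc'_j(Qu)_j^N. \qquad (4)$$

The first lemma is the standard uniqueness property of diagonal tensors (cf. Mesters and Zwiernik 2024, Theorem 5.3).

**Lemma 1** *If $N\ge3$ and $F_N$ is identically zero, then $c=c'=0$.*

Proof: Differentiating in the direction of row $j$ of $Q$ gives $\sum_ic_iQ_{ji}u_i^{N-1}=c'_j(Qu)_j^{N-1}$. That row has at least two non-zero entries, so the right side contains a mixed monomial unless $c'_j=0$. The left side contains none. Thus $c'=0$, and then $c=0$. ∎

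The second lemma is a version, with multiplicities, of interpolation at intersections of hyperplanes (Chung and Yao 1977). It does not assume general position. A polynomial *vanishes to order $r$* at a point if all its derivatives of order less than $r$ vanish there. For $r\le0$ this is no condition.

**Lemma 2** *Let $z\ge0$ be an integer and $V$ a real vector space with $\dim V>z$. Let $\lambda_1,\dots,\lambda_n$ be linear forms on $V$ whose only common zero is the origin, and let $m(p)$ be the number of them that vanish at $p$. Let $F$ be a homogeneous polynomial of degree $N$ on $V$, where $1\le N\le n-z$. If $F$ vanishes to order $\min(N,\,m(p)-z+1)$ at every $p\ne0$, then $F=0$.*

Proof: We use induction on $n$. If $z=0$, then $F$ vanishes at every point. This includes the case $n=1$.

Let $z\ge1$ and $V_0=\ker\lambda_n$. The induction hypothesis applies on $V_0$, with the first $n-1$ forms and with $z-1$ in place of $z$. So $F=0$ on $V_0$. If $V_0=V$, we are done. Otherwise $F=\lambda_nG$, with $G$ homogeneous of degree $N-1$.

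Choose $p_0\notin V_0$ with $m(p_0)$ as large as possible. The other forms complete $\lambda_n$ to a basis of the dual space, so $m(p_0)\ge\dim V-1\ge z$. There are three cases.

- If $N=1$, then $F(p_0)=0$ forces the constant $G$ to be zero.
- If $m(p_0)=n-1$, then $F$, and hence $G$, vanishes to order $N$ at $p_0$. Since $G$ has degree $N-1$, it is zero.
- Otherwise, $N\ge2$ and the first $n-1$ forms have no common zero except the origin. Let $m'(p)$ count those that vanish at $p$. Division by $\lambda_n$ lowers the order of vanishing by one on $V_0$ and leaves it unchanged elsewhere. So $G$ vanishes to order $\min(N-1,\,m'(p)-z+1)$ at every $p\ne0$, and $G=0$ by induction. ∎

### A.3 Linear equations for the cumulants

Fix $N\ge3$, and let $c_i$ and $c'_j$ be the $N$th cumulants of $s_i$ and $s'_j$. A joint cumulant of components of $s$ is zero if it involves at least 2 and at most $k$ distinct components. Expanding the $N$th cumulant of $u^Ts=(Qu)^Ts'$ in both ways therefore gives

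$$F_N(u)=R'(Qu)-R(u), \qquad (5)$$

where every monomial of $R$ contains more than $k$ distinct variables, and every monomial of $R'$ more than $l$.

If $N\le\min(k,l)$, or if $k=l=n$, then $R=R'=0$ and Lemma 1 gives $c=c'=0$. This does not use $k+l>n$, and it proves the remark on cumulants in section 6. It also shows that all cumulants beyond the second vanish when $k=l=n$. For the rest of this subsection, let $k,l\ge4$ and $k+l>n$.

Write $\|v\|_0$ for the number of non-zero entries of $v$. Call a triple $(p,w,a)$ *admissible* if $p$ and $w$ lie in a common $k$-dimensional coordinate subspace and $a$ is an integer with

$$0\le a\le l-\|Qp\|_0 .$$

For such a triple, $R(p+tw)=0$ for all $t$. Each monomial of $R'$ contains at least $a+1$ variables that vanish at $Qp$, so $R'(Qp+tQw)$ is divisible by $t^{a+1}$. By (5), the coefficient of $t^a$ in $F_N(p+tw)$ is zero. For $N>a$, this reads

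$$\sum_ic_i\,p_i^{N-a}w_i^a-\sum_jc'_j\,(Qp)_j^{N-a}(Qw)_j^a=0. \qquad (6)$$

Now fix $N_0\in\{3,4\}$. Regard the equations (6), over all admissible triples with $a<N_0$, as a linear system in $2n$ unknowns $(c,c')$. The set of triples does not depend on $N$.

*For $N=N_0$, the system has only the zero solution.* Take any solution and form $F_{N_0}$ as in (4). Let $V$ be a $k$-dimensional coordinate subspace, and set $\lambda_j(u)=(Qu)_j$ and $z=n-l$. Then $z<k$, $N_0\le n-z$, and $m(p)-z=l-\|Qp\|_0$. The equations say that the restriction of $F_{N_0}$ to $V$ vanishes to order $\min(N_0,m(p)-z+1)$ at every non-zero $p\in V$. By Lemma 2, $F_{N_0}=0$ on $V$. This holds for every such $V$, and each monomial of $F_{N_0}$ contains at most $N_0\le k$ variables. So $F_{N_0}$ is identically zero, and Lemma 1 gives $c=c'=0$.

*The same is true for all large $N$ of the same parity.* Select $2n$ triples whose equations are linearly independent at $N=N_0$. Let $\Delta(h)$ be the determinant of their equations at $N=N_0+2h$, for integers $h\ge0$. Since $N_0-a\ge1$, each matrix entry is either zero for all $h$ or of the form $\alpha\rho^h$ with $\rho>0$. Hence

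$$\Delta(h)=\sum_\nu\alpha_\nu\rho_\nu^{\,h}$$

is a finite sum with distinct positive bases $\rho_\nu$ and non-zero coefficients $\alpha_\nu$. The sum is not empty, because $\Delta(0)\ne0$. The term with the largest base eventually dominates, so $\Delta(h)\ne0$ for all large $h$.

The true cumulants satisfy (6). Using both values of $N_0$, we conclude that all cumulants of $s_i$ of sufficiently high order vanish.

### A.4 Conclusion

In both cases, the formal moment generating series of $s_i$ is the Taylor series of $\exp(P(t))$ for a polynomial $P$. This series converges for every $t$. Its even part shows that $s_i$ has all exponential moments, so the characteristic function of $s_i$ is $\exp(P(\mathrm it))$. By the theorem of Marcinkiewicz (1939), a characteristic function of this form has $\deg P\le2$. Thus $s_i$ is gaussian. ∎

## B PROOF OF THEOREM 3

Let $X$ be the set of $k$-sparse vectors, and $Y$ the set of $u$ for which $Qu$ is $l$-sparse. They are unions of $\binom nk$ and $\binom nl$ subspaces, respectively, and $X\cap Y=\{0\}$. Fix an even integer $M\ge\max\{4,\binom nk\binom nl\}$.

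**Lemma 3** *Every real homogeneous polynomial of degree at least $M$ is a sum of two real homogeneous polynomials of that degree (possibly zero), one vanishing on $X$ and the other on $Y$.*

Proof: It suffices to treat a monomial. Assign a separate linear factor of it to each pair $(V,V')$, where $V$ is one of the subspaces forming $X$ and $V'$ one of those forming $Y$. Since $V\cap V'=\{0\}$, this factor is the sum of a linear form vanishing on $V$ and one vanishing on $V'$. Expand the product. If a resulting term does not vanish on some $V$, then for every $V'$ it contains a factor vanishing on $V'$. So each term vanishes on $X$ or on $Y$. ∎

Let $g(u)=\exp(-\|u\|^2/4)$, and let $P_S$ be the projection onto the coordinates in $S$.

**Lemma 4** *For any function $G$ on $\mathbb R^n$, some linear combination of the functions $G(P_Su)\,g(u-P_Su)$, $|S|\le k$, equals $G$ on $X$.*

Proof: Take

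$$g(u)\sum_{|T|\le k}\ \sum_{S\subseteq T}(-1)^{|T\setminus S|}\,\frac{G(P_Su)}{g(P_Su)} .$$

This has the stated form, since $g(u)/g(P_Su)=g(u-P_Su)$. Suppose that $u$ has support $A$, with $|A|\le k$. The inner sum cancels unless $T\subseteq A$. By inclusion–exclusion, the sum over $T\subseteq A$ equals $G(u)/g(u)$. ∎

Since $g$ is rotation invariant, the lemma also holds for $Y$, with orthogonal projections onto subspaces contained in $Y$.

Let $\gamma$ be the standard gaussian density on $\mathbb R^n$. Call a function *tame* if it is $O(\|u\|^4)$ at the origin and equals $\int\exp(\mathrm iu^Ty)f(y)\,dy$ for a smooth real function $f$ with $f/\gamma$ bounded. Tame functions form a real vector space that is invariant under orthogonal changes of coordinates.

Consider functions of the form

$$J(u)=\pi(u)\exp(-u^T\Lambda u/2), \qquad (7)$$

where $\pi$ is a real homogeneous polynomial of even degree at least $M$ and $\Lambda$ is positive definite. The inverse Fourier transform of $J$ is a real polynomial times the gaussian density with covariance $\Lambda$. Hence $J$ is tame whenever $I-\Lambda$ is positive definite.

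The components of our vector will have the characteristic function

$$\phi(t)=\exp(-t^2/2)+\varepsilon\,t^M\exp(-t^2/4)$$

for a small $\varepsilon>0$. Expanding the product gives

$$\prod_i\phi(u_i)=\exp(-\|u\|^2/2)+\sum_{T\ne\emptyset}\varepsilon^{|T|}G_T(u),$$

$$G_T(u)=\prod_{i\in T}u_i^M\exp(-u_i^2/4)\prod_{i\notin T}\exp(-u_i^2/2).$$

**Lemma 5** *For each non-empty $T$, there is a tame function equal to $G_T$ on $X$ and to zero on $Y$.*

Proof: By Lemma 4, it suffices to prove this with $G_T$ replaced by $J(u)=G_T(P_Su)\,g(u-P_Su)$, where $|S|\le k$. This function is zero unless $T\subseteq S$. In that case it has the form (7), with $\pi(u)=\prod_{i\in T}u_i^M$ and with $\Lambda$ diagonal, equal to 1 on $S\setminus T$ and to $1/2$ elsewhere.

The function $J$ is a product of univariate factors $t^M\exp(-t^2/4)$, $\exp(-t^2/4)$ and $\exp(-t^2/2)$. Each is the transform of a real function bounded by a multiple of the standard gaussian density. So $J$ is tame.

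A non-zero $u\in Y$ is not $k$-sparse, so it has a non-zero coordinate outside $S$. Therefore

$$u^T\Lambda u<\|u\|^2\qquad\text{for all non-zero }u\in Y. \qquad (8)$$

Now apply Lemma 4 to $J$ and $Y$. We obtain a function $K$, equal to $J$ on $Y$, which is a linear combination of terms $J(Pu)\,g(u-Pu)$. Here each $P$ is an orthogonal projection onto a subspace contained in $Y$. Each non-zero term has the form (7), with the positive definite quadratic form

$$(Pu)^T\Lambda(Pu)+\tfrac12\|u-Pu\|^2 .$$

By (8), this is strictly less than $\|u\|^2$ for every $u\ne0$.

Split the polynomial factor of each term by Lemma 3. Because of the strict inequality, all the resulting functions are tame. Thus $K=K_X+K_Y$, where $K_X$ and $K_Y$ are tame and vanish on $X$ and $Y$, respectively. The tame function $J-K_X$ equals $J$ on $X$, and on $Y$ it equals $J-K=0$. ∎

Let $\widetilde G_T$ be the function given by Lemma 5. Exchanging the two coordinate systems gives a tame function $\widetilde G'_T$ equal to $G_T(Qu)$ on $Y$ and to zero on $X$. None of these functions depends on $\varepsilon$. Set

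$$\Phi(u)=\exp(-\|u\|^2/2)+\sum_{T\ne\emptyset}\varepsilon^{|T|}\bigl(\widetilde G_T(u)+\widetilde G'_T(u)\bigr).$$

Then $\Phi$ is the transform of a smooth real function $f$ with $\sup|f/\gamma-1|=O(\varepsilon)$. For small $\varepsilon$, $f$ is positive. Since $\Phi(u)=1-\|u\|^2/2+O(\|u\|^4)$, the function $f$ is a probability density with zero mean and identity covariance.

Let $s$ have density $f$. Its characteristic function equals $\prod_i\phi(u_i)$ on $X$ and $\prod_j\phi((Qu)_j)$ on $Y$. Hence $s$ is $k$-wise independent, $Qs$ is $l$-wise independent, and every component has characteristic function $\phi$. This distribution has zero mean and unit variance but differs from the standard gaussian, so it is non-gaussian. ∎

## C PROOF OF THEOREM 4

### C.1 Identification

We use the Hessian of the log characteristic function, as in the treatment of ICA by Theis (2004). Use the notation of (3), with primes for the 3-wise model. We proceed by induction on $n$, the case of one variable being trivial.

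Let $x_i$ have no children in the primed model. Equation (3) gives $W^Ts=W'^Ts'$, whose $i$th component reads $\sum_jW_{ji}s_j=W'_{ii}s'_i$. Thus $s'_i=q^Ts$, where the support $A$ of $q$ consists of $i$ and its children in the unprimed model. In particular, $|A|\le d+1$.

Let $\psi$ be the log characteristic function of $s$, and $\chi$ that of $s'_i$. Both are twice continuously differentiable near the origin. In the coordinates $v=Qu$, the point $u=tq$ lies on the $i$th axis. Each second partial derivative at this point involves at most three coordinates of $v$. By 3-wise independence, the Hessian in these coordinates is diagonal, with $\chi''(t)$ in position $i$ and $-1$ elsewhere. Returning to $u$, we get for small $t$

$$\nabla^2\psi(tq)=-I+(1+\chi''(t))\,qq^T. \qquad (9)$$

Suppose that $A$ contains two distinct indices $a$ and $b$. The components $s_j$, $j\in A$, are mutually independent, so the $(a,b)$ entry of (9) is zero. Since $q_aq_b\ne0$, we have $\chi''=-1$ near zero. The characteristic function of $s'_i$ then agrees with the standard gaussian one near zero. So $s'_i$ has gaussian moments and is gaussian, a contradiction.

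Hence $A=\{i\}$. The variable $x_i$ has no children in either model, and $s_i=s'_i$. Row $i$ of $B$ is therefore the same in both models. Delete $x_i$ and apply the induction hypothesis. ∎

### C.2 The reversible band

Let $\Theta$ range over the positive definite matrices with $\Theta_{ij}=0$ for $|i-j|>d$. This is an open convex subset of a linear space. Write $\Theta=W^TW=W'^TW'$ as in Corollary 1. Both factors are analytic in $\Theta$ and vanish outside the same band. Consider two conditions:

1. All entries $W_{ij}$ with $0\le i-j\le d$ are non-zero.
2. In the last $d$ rows of $W^{-1}$, any $d$ of the first $n-d$ columns are linearly independent.

Both hold for $W=(I-Z)^d$, where $Z$ has ones on the subdiagonal and zeros elsewhere. The first is clear. For the second, note that $(W^{-1})_{ij}=\binom{i-j+d-1}{d-1}$ for $i\ge j$. As functions of $j\le n-d$, the last $d$ rows are consecutive translates of a polynomial of degree $d-1$. Taking successive differences shows that they span all polynomials of degree less than $d$. Their values at any $d$ distinct points therefore form a non-singular matrix.

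By analyticity, both conditions hold for almost every $\Theta$. So do their mirror images for $W'$, obtained by reversing the indices. Fix a $\Theta$ satisfying all of them. We show that $Q=W'W^{-1}$ meets the hypothesis of Theorem 3 with $k=l=d$.

Let $x$ be any centered vector with covariance $\Theta^{-1}$, and put $s=Wx$ and $s'=W'x$. Suppose that $u$ and $v=Qu$ are both $d$-sparse. Then

$$\sum_ju_js_j=\sum_jv_js'_j. \qquad (10)$$

Each of the at most $2d$ non-zero terms involves a window of at most $d+1$ consecutive variables $x_i$, and this window contains the term's own index. Since $n-2d>2d(d+1)$, some index $t$ with $d<t\le n-d$ lies in no window. In particular, $u_t=v_t=0$. The $x_i$ are linearly independent, so (10) holds separately for the terms with $j<t$ and for those with $j>t$.

The last $d$ variables $x_i$ are combinations of the $s'_j$ with $j>n-d$. They are therefore uncorrelated with $\sum_{j<t}v_js'_j=\sum_{j<t}u_js_j$. This means that

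$$\sum_{j<t}(W^{-1})_{ij}\,u_j=0\qquad\text{for all }i>n-d .$$

By condition 2, $u_j=0$ for $j<t$. The mirror argument gives $v_j=0$ for $j>t$, and hence $u_j=0$ for $j>t$. So $u=0$.

Finally, take $s$ from Theorem 3 and set $x=W^{-1}s=W'^{-1}Qs$. These are two $d$-wise LiNGAMs with the same smooth positive density. By condition 1 and its mirror image, they have exactly the stated edges. ∎
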